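\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage{enumerate}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem*{Assumption}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\P{\mathbb{P}}
\def\Cc{\mathcal{C}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Lc{\mathcal{L}}
\def\Tc{\mathcal{T}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\textsc{Step} #1.}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent\textbf{#1.}}

\title{On the stability of optimal stopping times for time-homogeneous elliptic diffusions and the limits of an approximation result}
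\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider finite-horizon optimal stopping of a uniformly elliptic diffusion with bounded Lipschitz coefficients and continuous rewards of polynomial growth, all independent of time. We first prove a quadratic growth inequality: the loss of a stopping time dominates the square of the mean time spent, in a given compact subset of the continuation region, between that stopping time and the smallest optimal one. No margin condition and no regularity of the free boundary are assumed, and the exponent is sharp. This inequality gives the cost of restricting the class of stopping times. Suppose that the initial state ranges in a compact subset of a component of the continuation set in which no two points share an optimal stopping time. Then the loss caused by partial knowledge of the initial state dominates its mean conditional variance, and it has exactly this order for $C^2$ data with bounded derivatives. Finally, we turn to the result of Cosso and Perelli on the approximation of a stopping time by pasting $N$ stopping times of the future Brownian increments. For the smallest optimal stopping time the error is $O(1/N)$ in dimension one. In every higher dimension it can decay arbitrarily slowly, even for Brownian motion with a smooth reward.
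\end{abstract}

\section{Introduction}

This article is about the optimal stopping, before a finite horizon $T$, of the solution $X^{t,x}$ to
\begin{equation}\label{SDE}
\begin{cases}
dX_s=b(X_s)ds+\sigma(X_s)dW_s, & s\geq t,\\
X_t=x\in\R^d,
\end{cases}
\end{equation}
driven by an $m$-dimensional Brownian motion $W$. The coefficients are bounded, Lipschitz and uniformly elliptic, and the rewards $f,g$ are continuous with polynomial growth. None of them depends on time (see Assumption (A) in Section \ref{S:Problem}). Write $\F=(\Fc_s)$ and $\F^t=(\Fc^t_s)$ for the completed filtrations of $W$ and of its increments after time $t$, and $\Tc_{t,T}$ and $\tilde\Tc_{t,T}$ for the corresponding sets of $[t,T]$-valued stopping times. The gain, the value and the loss are
\[
J(t,x,\tau)=\E\bigg[\int_t^\tau f(X^{t,x}_s)ds+g(X^{t,x}_\tau)\bigg],\qquad
v(t,x)=\sup_{\tau\in\Tc_{t,T}}J(t,x,\tau),\qquad \ell=v-J.
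\]
Cosso and Perelli \cite{CP} treat this problem, for possibly degenerate and time-dependent data, starting from the following approximation result \cite[Theorem 3.1]{CP}. If $\Gc\subset\Fc_t$ is a $\sigma$-algebra, then every $[t,T]$-valued stopping time of $(\Gc\vee\Fc^t_s)_s$ is an almost sure limit of stopping times of the form
\begin{equation}\label{Pasting}
\sum_{i=1}^N\tau_i\one_{G_i},\qquad \tau_i\in\tilde\Tc_{t,T},\quad \{G_1,\dots,G_N\}\subset\Gc\ \text{a partition of }\Omega.
\end{equation}
They use it to show that nothing is lost by restricting the supremum to $\tilde\Tc_{t,T}$, and to revisit the classical fact that
\[
\hat\tau^{t,x}=\inf\big\{s\in[t,T]\ \big|\ v(s,X^{t,x}_s)=g(X^{t,x}_s)\big\}
\]
is the smallest optimal stopping time; see \cite{CP2} for an application to mean field problems. These statements are qualitative, and our aim is to find out how far they can be made quantitative.

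We begin with a lower bound for the loss. Let $\Cc=\{v>g\}$ be the continuation region and $\Cc_t$ its section at time $t\in(0,T)$. For $x\in\Cc_t$ and every compact $K\subset\Cc$ there is $c>0$ such that (Theorem \ref{T:Growth})
\begin{equation}\label{Growth_Intro}
\ell(t,x,\tau)\ \geq\ c\,\bigg(\E\int_{\tau\wedge\hat\tau^{t,x}}^{\tau\vee\hat\tau^{t,x}}\one_K(s,X^{t,x}_s)\,ds\bigg)^2,\qquad\text{for all }\tau\in\Tc_{t,T}.
\end{equation}
The rewards may be rough or arbitrarily flat, and nothing is required of $\partial\Cc$. The exponent $2$ cannot be lowered, and the inequality can fail if time-homogeneity, ellipticity or the factor $\one_K$ is removed (Remarks \ref{R:Hypotheses}, \ref{R:Exponent} and \ref{R:Cutoff}).

From \eqref{Growth_Intro} we obtain the cost of a smaller class of stopping times. Let $\xi$ be an $\Fc_t$-measurable initial state, and let $v_\Gc(t,\xi)$ be the best expected gain over the stopping times of $(\Gc\vee\Fc^t_s)_s$. Let $D$ be a connected component of $\Cc_t$. We prove (Theorem \ref{T:Variance}) that
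\begin{equation}\label{Variance_Intro}
\E[v(t,\xi)]-v_\Gc(t,\xi)\ \geq\ c_Q\,\E\big[|\xi-\E[\xi|\Gc]|^2\big]
\end{equation}
holds, with $c_Q>0$, for all compact $Q\subset D$, all $Q$-valued $\xi$ and all $\Gc\subset\Fc_t$ if and only if no two points of $D$ share an optimal stopping time. For $C^2$ data with bounded derivatives the reverse inequality holds with another constant. When $b$ and $\sigma$ are constant, the condition on $D$ is satisfied as soon as no nonzero translation preserves $\overline D$, for instance when $D$ is bounded (Corollary \ref{C:Constant}).

For the stopping times themselves the answer depends on the dimension. If $d=1$ and $\xi$ is square-integrable, then $\hat\tau^{t,\xi}$ lies within $L^1$-distance $C/N$ of a stopping time of the form \eqref{Pasting} with $\Gc=\Fc_t$, whatever the rewards (Proposition \ref{P:Dim1}). If $d\geq2$, no rate exists (Theorem \ref{T:NoRate}). Given any sequence $a_N\to0$, we construct a smooth running reward for Brownian motion started at $(0,0)$, and a number $\delta>0$, such that for large $N$
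\[
\P\big(|\tau-\tau^*|\geq\delta\big)\ \geq\ a_N
\]
for every optimal $\tau^*$ and every $\tau$ of the form \eqref{Pasting}.

Inequalities of the type \eqref{Growth_Intro} are known under additional hypotheses. In discrete time, Belomestny \cite{Bel} derives them from a margin condition, which bounds the probability that the reward is close to the continuation value; a margin condition is also used for diffusions in \cite{CDS}. For the obstacle problem, the stability estimates for contact sets in \cite{Caffarelli,SerfatySerra} require a nondegenerate obstacle. Qualitative convergence of optimal stopping times is studied in \cite{CoquetToldo}, and $L^1$ estimates for exit times from regular domains are given in \cite{BGG}. To our knowledge, neither \eqref{Growth_Intro} nor \eqref{Variance_Intro} has been obtained for general continuous rewards, and Theorem \ref{T:NoRate} is also new.

Several ideas in the proofs are borrowed. The link between quadratic growth and smoothness of a perturbed value is a general principle in optimization \cite{BonnansShapiro}. We apply it to perturbations of the horizon, guided by the classical relation between $\partial_tv$ and the Stefan problem \cite{vanMoerbeke}. Theorem \ref{T:NoRate} uses the crushed ice effect, by which many small obstacles act as a killing rate \cite{Kac,RauchTaylor,PV}; its formulation in terms of stopping times is studied in \cite{BCJ}.

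\vspace{2mm}
\noindent The article has two further sections. Section \ref{S:Problem} fixes the setting and proves first \eqref{Growth_Intro}, then \eqref{Variance_Intro}. Section \ref{S:Approx} deals with the rate in the approximation result.

\section{Lower bounds for the optimal stopping problem}\label{S:Problem}

\noindent\textbf{Framework and notation.} Since the horizon will vary, $W$ is defined on $[0,\infty)$. The letters $c,C$ stand for positive constants that may change from line to line, $\nabla$ is the gradient in space, and $\Lc=\langle b,\nabla\rangle+\frac12\mathrm{tr}(\sigma\sigma^T\nabla^2)$. The first of the following assumptions is a standing one. The second is used only where it is named.

\begin{Assumption}[\textbf{A}]\quad
\begin{enumerate}[1)]
\item $b\colon\R^d\to\R^d$ and $\sigma\colon\R^d\to\R^{d\times m}$ are bounded and Lipschitz, and $\sigma\sigma^T\geq cI$ for some $c>0$;
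\item $f,g\colon\R^d\to\R$ are continuous and $|f|+|g|\leq Ch_q$ for some $q\geq0$, where $h_q(y):=(1+|y|^2)^{q/2}$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}[\textbf{B}]
$b,\sigma,f,g$ are of class $C^2$, with bounded first and second derivatives.
\end{Assumption}

\head{State process and value function} For $x\neq y$, $p\geq2$ and $r\in[t,T]$ we have (see \cite[Chapter II]{Kunita})
\begin{equation}\label{Flow}
\E\Big[\sup_{t\leq s\leq T}|X^{t,x}_s-X^{t,y}_s|^p\Big]\leq C_p|x-y|^p,\qquad
\E\big[|X^{t,x}_r-X^{t,y}_r|^{-2}\big]\leq C|x-y|^{-2}.
\end{equation}
The following facts do not require ellipticity; see \cite[Section 2]{CP} and \cite[Theorem 2.2]{PS}. The function $v$ is continuous and $|v|\leq Ch_q$. The process $\int_t^sf(X^{t,x}_r)dr+v(s,X^{t,x}_s)$ is a supermartingale, and a martingale up to $\hat\tau^{t,x}$. Finally, $\hat\tau^{t,x}\in\tilde\Tc_{t,T}$ is the smallest optimal stopping time.

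By time-homogeneity, $v(\cdot+\lambda,\cdot)$ is the value function for the horizon $T-\lambda$. Hence, if $t+\lambda\in[0,T]$, the process
\begin{equation}\label{Shift}
S^\lambda_s:=\int_t^sf(X^{t,x}_r)dr+v(s+\lambda,X^{t,x}_s),\qquad s\in[t,T-\lambda],
\end{equation}
is a supermartingale, and a martingale up to $\tau^\lambda:=\inf\{s\geq t\,|\,v(s+\lambda,X^{t,x}_s)=g(X^{t,x}_s)\}$. Moreover $v$ is nonincreasing in time, so $\tau^\lambda$ is nonincreasing in $\lambda$. We set
\[
\Cc:=\big\{(s,y)\in(0,T)\times\R^d\ \big|\ v(s,y)>g(y)\big\},\qquad \Cc_s:=\{y\ |\ (s,y)\in\Cc\}.
\]
These sets are open, and $\Cc_s$ decreases as $s$ increases. We take $t\in(0,T)$ from now on.

\head{Parabolic estimates} A function $w\in C^{1,2}$ is called \emph{parabolic} if $(\partial_s+\Lc)w=0$. A cylinder is the product of an open interval and an open ball. We use four standard consequences of Assumption (A); see \cite{Friedman,KS,SV}.
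\begin{enumerate}[(P1)]
\item Let $w$ be Borel and locally bounded on an open set $O$. Suppose that $w(s,y)=\E[w(\theta,X^{s,y}_\theta)]$ whenever $\theta$ is the exit time from a cylinder that contains $(s,y)$ and has closure in $O$. Then $w$ is parabolic in $O$. If uniformly bounded parabolic functions converge pointwise, their gradients converge locally uniformly to the gradient of the limit.
\item Let $h(s,y)$ be locally Lipschitz with polynomial growth, and let $k(s,y)\geq0$ be smooth and bounded. Then
\[
w(s,y)=\E\int_s^{\hat\tau^{s,y}}e^{-\int_s^rk(r',X^{s,y}_{r'})dr'}h(r,X^{s,y}_r)\,dr
\]
belongs to $C^{1,2}(\Cc)$ and solves $(\partial_s+\Lc-k)w=-h$ in $\Cc$.
\item (Harnack inequality.) Let $K_1,K_2$ be compact subsets of a cylinder, with all times in $K_1$ smaller than all times in $K_2$. Then $\max_{K_2}w\leq C\min_{K_1}w$ for all nonnegative parabolic $w$ in that cylinder.
\item The transition density over a time $r\leq T$ is at most $Cr^{-d/2}e^{-c|z-y|^2/r}$. If $O\subset\R^d$ is open and connected, $x\in O$ and $r>t$, then with positive probability $X^{t,x}$ stays in $O$ during $[t,r]$ and ends in any prescribed nonempty open subset of $O$.
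\end{enumerate}
None of these involves the regularity of $\partial\Cc$. They give two-sided bounds on the time increments
\[
w_\eps(s,y):=v(s,y)-v(s+\eps,y)\ \geq\ 0.
\]

\begin{Proposition}\label{P:Increments}
Let $T'<T$ and let $K\subset\Cc$ be compact. There are $c,C>0$ such that, for all small $\eps>0$,
\[
w_\eps\leq C\eps h_q\quad\text{on }[0,T']\times\R^d,\qquad\qquad w_\eps\geq c\eps\quad\text{on }K.
\]
\end{Proposition}

\begin{proof}
\emph{Upper bound.} Let $r_0=(T-T')/3$, $\eps\leq r_0$, $s\leq T'$, $r\in[r_0,2r_0]$ and $\theta=\hat\tau^{s,y}\wedge(s+r)$. For the problem started at $(s,y)$, the process $S^0-S^\eps$ is a submartingale up to $\theta$. Since $w_\eps$ is nonnegative and vanishes where $v=g$, (P4) gives
\[
w_\eps(s,y)\leq\E[w_\eps(\theta,X^{s,y}_\theta)]\leq\E[w_\eps(s+r,X^{s,y}_{s+r})]\leq C\int_{\R^d}e^{-c|z-y|^2}w_\eps(s+r,z)\,dz.
\]
It remains to average over $r$, using
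\[
\int_{r_0}^{2r_0}w_\eps(s+r,z)\,dr=\int_0^\eps\big(v(s+r_0+r,z)-v(s+2r_0+r,z)\big)dr\leq C\eps h_q(z).
\]

\noindent\emph{Lower bound.} By compactness it is enough to work near a point $(s_0,y_0)\in\Cc$. Since $v(T,y_0)=g(y_0)$, there are $s_0<s_1<s_2<T$ with $v(s_1,y_0)>v(s_2,y_0)>g(y_0)$. By continuity and monotonicity, $(0,s_2+2\eta)\times B\subset\Cc$ for some $\eta>0$ and some ball $B$ centered at $y_0$. For $\eps<\eta$, both $S^0$ and $S^\eps$ are martingales until the exit from $(0,s_2+\eta)\times B$. Thus $w_\eps$ is parabolic in this cylinder, by (P1). As $\eps\to0$,
\[
\frac1\eps\int_{s_1}^{s_2}w_\eps(s,y_0)\,ds\ \longrightarrow\ v(s_1,y_0)-v(s_2,y_0)\ >\ 0.
\]
So the maximum of $w_\eps$ on $[s_1,s_2]\times\{y_0\}$ is at least $c\eps$, and (P3) transfers this bound to a fixed neighborhood of $(s_0,y_0)$.
\end{proof}

\head{Quadratic growth} For a compact $K\subset\Cc$ and $\tau\in\Tc_{t,T}$, the quantity squared in \eqref{Growth_Intro} is
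\[
\rho_K(t,x,\tau):=\E\int_t^T\one_K(s,X^{t,x}_s)\,\big|\one_{\{s<\tau\}}-\one_{\{s<\hat\tau^{t,x}\}}\big|\,ds.
\]

\begin{Theorem}\label{T:Growth}
Under Assumption \textnormal{(A)}, let $Q\subset\Cc_t$ and $K\subset\Cc$ be compact. There is $c>0$ such that
\[
\ell(t,x,\tau)\ \geq\ c\,\rho_K(t,x,\tau)^2,\qquad\text{for all }x\in Q,\ \tau\in\Tc_{t,T}.
\]
\end{Theorem}

\begin{proof}
We may assume that $K\subset[t,T']\times\R^d$ with $T'<T$. We omit $(t,x)$ from the notation, so that $\hat\tau^{t,x}=\tau^0$. Throughout, $\lambda=\pm\eps$ with $0<\eps\leq\eps_0$, where $\eps_0$ is small. Neither $\eps_0$ nor the constants depend on $x\in Q$ or on $\tau$.

\step{1} \emph{Comparison with the horizon $T-\lambda$.} Fix $s\in[t,T']$ and put $\Gamma_r=\int_t^rf(X_{r'})dr'+g(X_r)$. For a stopping time $\theta\geq t$ define
\[
\Phi^\lambda(\theta):=\E\big[\Gamma_\theta\one_{\{\theta\leq s\}}+S^\lambda_s\one_{\{s<\theta\}}\big],
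\]
and define $\Phi^0$ in the same way. By the properties of \eqref{Shift},
\[
\Phi^\lambda(\theta)\leq\E[S^\lambda_{\theta\wedge s}]\leq v(t+\lambda,x)=\Phi^\lambda(\tau^\lambda).
\]
Likewise $\Phi^0(\theta)\leq v(t,x)$, and $J(\theta)\leq\Phi^0(\theta)$ if $\theta\leq T$. With $\Delta^\lambda_s:=v(s+\lambda,X_s)-v(s,X_s)$, we also have $\Phi^\lambda(\theta)=\Phi^0(\theta)+\E[\Delta^\lambda_s\one_{\{s<\theta\}}]$. Therefore, for $\theta\in\Tc_{t,T}$,
\[
J(\theta)+\E[\Delta^\lambda_s\one_{\{s<\theta\}}]\leq\Phi^\lambda(\theta)\leq\Phi^\lambda(\tau^\lambda)\leq v(t,x)+\E[\Delta^\lambda_s\one_{\{s<\tau^\lambda\}}].
\]
Subtracting $\E[\Delta^\lambda_s\one_{\{s<\tau^0\}}]$ and integrating in $s$ gives
\begin{equation}\label{Compare}
\E\int_t^{T'}\Delta^\lambda_s\big(\one_{\{s<\theta\}}-\one_{\{s<\tau^0\}}\big)ds\ \leq\ T\ell(\theta)+\E\int_t^{T'}\Delta^\lambda_s\big(\one_{\{s<\tau^\lambda\}}-\one_{\{s<\tau^0\}}\big)ds.
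\end{equation}

\step{2} \emph{The last term in \eqref{Compare} is at most $C\eps^2$.} Let $\Psi(s,y)=\E\int_s^{\hat\tau^{s,y}}h_q(X^{s,y}_r)dr$. By time-homogeneity, $\Psi(t+\lambda,x)=\E\int_t^{\tau^\lambda}h_q(X_s)ds$. The times $\tau^\lambda$ and $\tau^0$ are ordered according to the sign of $\lambda$, and $|\Delta^\lambda_s|\leq C\eps h_q(X_s)$ by Proposition \ref{P:Increments}. The term in question is thus at most
\[
C\eps\,|\Psi(t+\lambda,x)-\Psi(t,x)|.
\]
By (P2), $\partial_s\Psi$ is bounded on the compact subset $[t-\eps_0,t+\eps_0]\times Q$ of $\Cc$, which proves the claim.

\step{3} \emph{Conclusion.} Apply \eqref{Compare} first with $\lambda=-\eps$ and $\theta=\tau\vee\tau^0$, then with $\lambda=\eps$ and $\theta=\tau\wedge\tau^0$. The integrands on the left are, respectively,
\[
w_\eps(s-\eps,X_s)\one_{\{\tau^0\leq s<\tau\}}\qquad\text{and}\qquad w_\eps(s,X_s)\one_{\{\tau\leq s<\tau^0\}}.
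\]
We bound them from below by Proposition \ref{P:Increments}, applied to the compact set $\{(s-r,y)\,|\,(s,y)\in K,\ 0\leq r\leq t/2\}\subset\Cc$. Since $\Gamma_{\tau\vee\tau^0}+\Gamma_{\tau\wedge\tau^0}=\Gamma_\tau+\Gamma_{\tau^0}$, we have $\ell(\tau\vee\tau^0)+\ell(\tau\wedge\tau^0)=\ell(\tau)$. Adding the two inequalities, we find
\[
c_1\eps\,\rho_K(\tau)\ \leq\ T\ell(\tau)+C_1\eps^2,\qquad 0\leq\eps\leq\eps_0.
\]
As $\rho_K\leq T$, we can take $\eps=\beta\rho_K(\tau)$ with $\beta=\min\{c_1/(2C_1),\eps_0/T\}$. This yields $T\ell(\tau)\geq\frac12c_1\beta\rho_K(\tau)^2$.
\end{proof}

\begin{Remark}[Time-homogeneity and ellipticity]\label{R:Hypotheses}
Let $X$ be a real Brownian motion and $g=0$. Take $w(s,y)=\alpha(s)\beta(y)$, where $\alpha,\beta\geq0$ are smooth and compactly supported, $\alpha>0$ on $[0,T)$, $\alpha(T)=0$ and $\{\beta>0\}=(-1,1)$. For the time-dependent reward $f=-(\partial_s+\frac12\partial_y^2)w$, It\^o's formula gives $J(t,x,\tau)=w(t,x)-\E[w(\tau,X^{t,x}_\tau)]$. Hence $v=w$ and $\tau\equiv T$ has zero loss. However, $\rho_K(t,0,T)>0$ for $K=[t,\frac{t+T}2]\times[-\frac12,\frac12]$, so Theorem \ref{T:Growth} fails. Treating time as a second state variable turns this into a counterexample that is time-homogeneous but degenerate.
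\end{Remark}

\head{Separation of initial states} We next show that one stopping time cannot be $\rho_K$-close to the optimal times of two different states. This needs cut-off functions whose gradients are small for the occupation measure
\[
\mu_x(A):=\E\int_t^{\hat\tau^{t,x}}\one_A(s,X^{t,x}_s)\,ds.
\]
Since $\partial\Cc$ may be irregular, we build them from the process itself.

\begin{Proposition}\label{P:Cutoff}
Let $x_0\in\Cc_t$. There are $C^{1,2}$ functions $0\leq\phi_j\leq1$, compactly supported in $\Cc$, such that $\phi_j\to1$ pointwise on $\Cc$ and $\nabla\phi_j\to0$ in $L^{3/2}(\mu_{x_0})$.
\end{Proposition}

\begin{proof}
Write $\mu=\mu_{x_0}$.

\step{1} \emph{If $w\in C^{1,2}(\Cc)$, $w\geq0$ and $(\partial_s+\Lc)w\leq0$, then for every $a>0$}
\begin{equation}\label{Energy}
\int_{\{w\leq2a\}}|\nabla w|^2d\mu\ \leq\ Ca\min\{a,w(t,x_0)\}.
\end{equation}
Apply It\^o's formula to $1-e^{-w/a}$ up to the exit times from compact sets exhausting $\Cc$. By monotone convergence,
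\[
\frac1{2a^2}\int e^{-w/a}|\sigma^T\nabla w|^2d\mu\ \leq\ 1-e^{-w(t,x_0)/a},
\]
and \eqref{Energy} follows by ellipticity.

\step{2} \emph{Approximation of the mean exit time.} Let $u(s,y)=\E[\hat\tau^{s,y}-s]$, so that $0<u\leq T$ on $\Cc$. Choose smooth functions $0\leq k_n\leq1$ such that $1-k_n$ has compact support in $\Cc$, and such that on each compact subset of $\Cc$ we have $k_n=0$ for large $n$. For $\lambda_n>0$ put
\[
u_n(s,y):=\E\int_s^{\hat\tau^{s,y}}\exp\bigg(-\lambda_n\int_s^rk_n(r',X^{s,y}_{r'})dr'\bigg)dr.
\]
Let $K_n\subset\Cc$ be a compact neighborhood of the support of $1-k_n$. If $(s,y)\notin K_n$ and $\zeta$ is the time needed to reach that support, then $u_n(s,y)\leq\lambda_n^{-1}+T\,\E[e^{-\lambda_n\zeta}]$. Because $b$ and $\sigma$ are bounded, this tends to $0$ as $\lambda_n\to\infty$, uniformly in $(s,y)\notin K_n$. We fix $\lambda_n$ so that $u_n\leq1/n$ outside $K_n$.

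Up to any time before $\hat\tau^{s,y}$ the path lies in a compact subset of $\Cc$. Hence $u_n\to u$ pointwise on $\Cc$. By (P2),
\[
(\partial_s+\Lc)u=-1,\qquad(\partial_s+\Lc)(u-u_n)=-\lambda_nk_nu_n\leq0,
\]
and $0\leq u-u_n\leq T$. Taking $a=T$ in \eqref{Energy}, we see that $\nabla u\in L^2(\mu)$ and $\nabla u_n\to\nabla u$ in $L^2(\mu)$.

\step{3} \emph{Conclusion.} Let $\chi\colon\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. By \eqref{Energy} with $w=u$ and $a=1/j$, the gradients $\nabla(\chi(ju))$ are bounded in $L^2(\mu)$. They vanish outside $\{u\leq2/j\}$, so H\"older's inequality gives
\[
\|\nabla(\chi(ju))\|_{L^{3/2}(\mu)}\ \leq\ C\mu(u\leq2/j)^{1/6}\ \longrightarrow\ 0.
\]
For $n\geq j$ the function $\chi(ju_n)$ is supported in $K_n$. By \textsc{Step} 2, its gradient tends to $\nabla(\chi(ju))$ in $L^2(\mu)$ as $n\to\infty$. It suffices to take $\phi_j=\chi(ju_{n_j})$ with $n_j\geq j$ large enough.
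\end{proof}

\noindent We call \emph{test function after $t$} any function of the form
\[
F(s,x)=\E\big[Z\,(\hat\tau^{s,x}-r)^+\big],\qquad s\leq r,
\]
where $r\in(t,T)$ and $Z$ is $\Fc^r_T$-measurable with $|Z|\leq1$. Given a bounded Borel function $\psi$, we also write
\[
F^\psi(s,x):=\E\bigg[Z\int_r^T\psi(r',X^{s,x}_{r'})\one_{\{r'<\hat\tau^{s,x}\}}dr'\bigg],
\]
so that $F=F^1$. The flow property and the independence of $\Fc_r$ and $\Fc^r_T$ give
\[
F^\psi(s,x)=\E\big[F^\psi(r,X^{s,x}_r)\one_{\{r<\hat\tau^{s,x}\}}\big].
\]
By the strong Markov property and (P1), $F^\psi$ is therefore parabolic in $\Cc\cap\{s<r\}$.

\begin{Proposition}\label{P:Separation}
Let $x_0\in\Cc_t$, and let $F_1,\dots,F_d$ be test functions after $t$ whose gradients at $(t,x_0)$ are linearly independent. There are a compact $K\subset\Cc$, a ball $U$ centered at $x_0$ and $c>0$ such that
\[
\rho_K(t,x,\tau)+\rho_K(t,y,\tau)\ \geq\ c|x-y|,\qquad\text{for all }x,y\in U,\ \tau\in\Tc_{t,T}.
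\]
\end{Proposition}

\begin{proof}
Near $x_0$ we have $\sum_i|F_i(t,x)-F_i(t,y)|\geq c_0|x-y|$ for some $c_0>0$. Fix $\eta>0$ and take $(\phi_j)$ from Proposition \ref{P:Cutoff}. The functions $F_i^{1-\phi_j}$ tend to $0$ boundedly, so by (P1) their gradients tend to $0$ locally uniformly. We can thus fix $\phi=\phi_j$ such that, for all $x$ near $x_0$ and all $i$,
\begin{equation}\label{Small}
|\nabla F_i^{1-\phi}(t,x)|<\eta,\qquad\qquad\|\nabla\phi\|_{L^{3/2}(\mu_x)}<\eta.
\end{equation}
Here we used that $x\mapsto\int|\nabla\phi|^{3/2}d\mu_x$ is continuous on $\Cc_t$. This follows from (P2), since $|\nabla\phi|^{3/2}$ is a uniform limit of smooth functions.

Let $K$ be the support of $\phi$. Write $\phi^x=\phi(s,X^{t,x}_s)$, $I^x=\one_{\{s<\hat\tau^{t,x}\}}$ and $I=\one_{\{s<\tau\}}$. Then
\begin{align*}
|\phi^xI^x-\phi^yI^y|&\leq(\phi^x\wedge\phi^y)|I^x-I^y|+|\phi^x-\phi^y|(I^x+I^y)\\
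&\leq\phi^x|I^x-I|+\phi^y|I^y-I|+|\phi^x-\phi^y|(I^x+I^y).
\end{align*}
By Taylor's formula, H\"older's inequality and \eqref{Flow},
\[
\E\int_t^T|\phi^x-\phi^y|\,I^x\,ds\ \leq\ C\|\nabla\phi\|_{L^{3/2}(\mu_x)}|x-y|+C_\phi|x-y|^2,
\]
where $C$ does not depend on $\phi$. The same holds with $x$ and $y$ exchanged. Since $F_i=F_i^\phi+F_i^{1-\phi}$, these bounds and \eqref{Small} give, on a small enough ball $U$,
\[
|F_i(t,x)-F_i(t,y)|\ \leq\ \rho_K(t,x,\tau)+\rho_K(t,y,\tau)+(2C+2)\eta|x-y|.
\]
We conclude by summing over $i$, with $\eta$ chosen so that $d(2C+2)\eta\leq c_0/2$.
\end{proof}

\head{Restricting the class of stopping times} Let $\xi$ be bounded and $\Fc_t$-measurable, and let $\Gc\subset\Fc_t$ be a $\sigma$-algebra. We set
\[
v_\Gc(t,\xi):=\sup_\tau\E\bigg[\int_t^\tau f(X^{t,\xi}_s)ds+g(X^{t,\xi}_\tau)\bigg],
\]
where $\tau$ runs over the $[t,T]$-valued stopping times of $(\Gc\vee\Fc^t_s)_s$. By \cite[Theorem 3.1]{CP} and dominated convergence, stopping times of the form \eqref{Pasting} are enough. Since $\Fc_t$ and $\Fc^t_T$ are independent, we obtain
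\begin{equation}\label{Gap}
\E[v(t,\xi)]-v_\Gc(t,\xi)\ =\ \inf\sum_{i=1}^N\E\big[\ell(t,\xi,\tau_i)\one_{G_i}\big],
\end{equation}
with the infimum taken over all $N$, $(\tau_i)$ and $(G_i)$ as in \eqref{Pasting}.

\begin{Theorem}\label{T:Variance}
Under Assumption \textnormal{(A)}, let $D$ be a connected component of $\Cc_t$. The following are equivalent:
\begin{enumerate}[\upshape i)]
\item no $\tau\in\Tc_{t,T}$ is optimal for two distinct points of $D$;
\item for every compact $Q\subset D$ there is $c>0$ such that
\[
\ell(t,x,\tau)+\ell(t,y,\tau)\ \geq\ c|x-y|^2,\qquad\text{for all }x,y\in Q,\ \tau\in\Tc_{t,T};
\]
\item for every compact $Q\subset D$ there is $c>0$ such that, for all $\Fc_t$-measurable $\xi\colon\Omega\to Q$ and all $\sigma$-algebras $\Gc\subset\Fc_t$,
\[
\E[v(t,\xi)]-v_\Gc(t,\xi)\ \geq\ c\,\E\big[|\xi-\E[\xi|\Gc]|^2\big].
\]
\end{enumerate}
If Assumption \textnormal{(B)} also holds, the left-hand side in \textnormal{iii)} is at most $C\,\E[|\xi-\E[\xi|\Gc]|^2]$, with $C$ depending only on $t$, $Q$ and the data.
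\end{Theorem}

\begin{proof}
The first three steps show that i) implies ii).

\step{1} \emph{Under \textnormal{i)}, there are $x_1\in D$ and test functions $F_1,\dots,F_d$ after $t$ with linearly independent gradients at $(t,x_1)$.} We first note that the test functions separate the points of $D$. Suppose that they all agree at $(t,x)$ and $(t,y)$. Fixing a bounded $\Fc^{r_0}_T$-measurable $Z$, with $r_0>t$, and letting $r\downarrow t$, we get $\E[Z(\hat\tau^{t,x}-\hat\tau^{t,y})]=0$. The $\sigma$-algebras $\Fc^{r_0}_T$ increase to $\Fc^t_T$ as $r_0\downarrow t$. Hence $\hat\tau^{t,x}=\hat\tau^{t,y}$ almost surely, and $x=y$ by i).

Let $k$ be the largest dimension, for $x\in D$, of the span of the gradients at $(t,x)$ of all test functions. Choose $x_1$ and $F_1,\dots,F_k$ realizing it. Near $x_1$ the gradients of $F_1,\dots,F_k$ remain independent, so they span the gradient of every test function. If $k<d$, the implicit function theorem gives a nonconstant $C^1$ curve through $x_1$ along which $F_1(t,\cdot),\dots,F_k(t,\cdot)$ are constant. Every test function is then constant along this curve, a contradiction.

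\step{2} \emph{The two-point problem.} Consider the problem of stopping the pair $(X^{s,x},X^{s,y})$ with rewards $f(x)+f(y)$ and $g(x)+g(y)$. Let $v_2(s,x,y)$ be its value function. The facts recalled after \eqref{Flow} apply to this degenerate diffusion. In particular,
\[
V(s,x,y):=v(s,x)+v(s,y)-v_2(s,x,y)=\min_{\tau\in\Tc_{s,T}}\big(\ell(s,x,\tau)+\ell(s,y,\tau)\big)
\]
is continuous and nonnegative. Let $\theta\in\tilde\Tc_{t,T}$ be the smallest optimal time for $v_2(t,x,y)$. Up to $\theta$, the process $V(s,X^{t,x}_s,X^{t,y}_s)$ is a sum of two supermartingales minus a martingale. At time $\theta$ it is at least $(v-g)(\theta,X^{t,x}_\theta)$. Optional stopping at $\theta\wedge t'$ gives, for $t'\in(t,T)$,
\begin{equation}\label{Transport}
V(t,x,y)\ \geq\ \E\Big[V(t',X^{t,x}_{t'},X^{t,y}_{t'})\wedge\min_{t\leq s\leq t'}(v-g)(s,X^{t,x}_s)\Big].
\end{equation}

\step{3} \emph{Proof of \textnormal{ii)}.} Fix $x_0\in D$, and a connected open set $O$ that contains $x_0,x_1$ and has compact closure in $D$. Take $t'>t$ so close to $t$ that $[t,t']\times\overline O\subset\Cc$, and that $F_1,\dots,F_d$ are test functions after $t'$ with independent gradients at $(t',x_1)$. Proposition \ref{P:Separation} and Theorem \ref{T:Growth}, applied at time $t'$, give an open ball $U\subset O$ and $c_1>0$ with $V(t',x,y)\geq c_1|x-y|^2$ for $x,y\in U$.

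By (P4), with some probability $p>0$ the path $X^{t,x_0}$ stays in $O$ during $[t,t']$ and ends in $U$. By the first bound in \eqref{Flow}, for distinct $x,y$ near $x_0$ the event
\[
\big\{X^{t,x}_s\in O\text{ for all }s\in[t,t'],\quad X^{t,x}_{t'}\in U,\quad X^{t,y}_{t'}\in U\big\}
\]
has probability at least $p/2$. By the second bound, $\P(|X^{t,x}_{t'}-X^{t,y}_{t'}|<\beta|x-y|)\leq p/4$ for some $\beta>0$ independent of $x,y$. Then \eqref{Transport} yields
\[
V(t,x,y)\ \geq\ \frac p4\min\Big\{c_1\beta^2|x-y|^2,\ \min_{[t,t']\times\overline O}(v-g)\Big\}.
\]
So $V(t,x,y)\geq c|x-y|^2$ in a neighborhood of each diagonal point of $D\times D$. Off the diagonal, $V(t,\cdot,\cdot)$ is continuous, and positive by i). The compactness of $Q\times Q$ gives ii).

\step{4} \emph{\textnormal{ii)} implies \textnormal{iii)}.} Given $(\tau_i)$ and $(G_i)$ as in \eqref{Gap}, let $y_i$ minimize the continuous function $\ell(t,\cdot,\tau_i)$ on $Q$. By ii), $\ell(t,x,\tau_i)\geq\frac c2|x-y_i|^2$ for $x\in Q$. The variable $\zeta=\sum_iy_i\one_{G_i}$ is $\Gc$-measurable, so
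\[
\sum_i\E[\ell(t,\xi,\tau_i)\one_{G_i}]\ \geq\ \frac c2\,\E[|\xi-\zeta|^2]\ \geq\ \frac c2\,\E\big[|\xi-\E[\xi|\Gc]|^2\big].
\]

\step{5} \emph{\textnormal{iii)} implies \textnormal{i)}.} If distinct $x,y\in D$ share an optimal time, then $V(t,x,y)=0$, and the time $\theta\in\tilde\Tc_{t,T}$ of \textsc{Step} 2 is optimal for both. Thus iii) fails when $\Gc$ is trivial and $\xi$ is uniform on $\{x,y\}$.

\step{6} \emph{The upper bound.} Under (B), the Burkholder and Gronwall inequalities, together with \eqref{Flow}, give the standard estimate
\[
\E\Big[\sup_{t\leq s\leq T}|X^{t,y+z}_s+X^{t,y-z}_s-2X^{t,y}_s|\Big]\leq C|z|^2.
\]
Hence the second differences of $J(t,\cdot,\tau)$ are $O(|z|^2)$, uniformly in $\tau$. Also $v\in C^{1,2}(\Cc)$, because $v$ is the sum of a function as in (P2), with $h=f$, and a function as in (P1). For $y\in Q$ and small $z$, using $\ell\geq0$ and $\ell(t,y,\hat\tau^{t,y})=0$, we obtain
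\[
\ell(t,y+z,\hat\tau^{t,y})\leq\ell(t,y+z,\hat\tau^{t,y})+\ell(t,y-z,\hat\tau^{t,y})-2\ell(t,y,\hat\tau^{t,y})\leq C|z|^2.
\]
Since $\ell$ is bounded for initial states in $Q$, it follows that
\begin{equation}\label{Upper}
\ell(t,x,\hat\tau^{t,y})\ \leq\ C|x-y|^2,\qquad x,y\in Q.
\end{equation}
Let $\{y_i\}\subset Q$ be a finite $\eps$-net, and let $\zeta$ be its first point at minimal distance from $\E[\xi|\Gc]$. Then $|\xi-\zeta|\leq2|\xi-\E[\xi|\Gc]|+\eps$. Take $G_i=\{\zeta=y_i\}$ and $\tau_i=\hat\tau^{t,y_i}$ in \eqref{Gap}, apply \eqref{Upper}, and let $\eps\to0$.
\end{proof}

\noindent For constant coefficients, condition i) can be checked from the shape of $D$ alone.

\begin{Corollary}\label{C:Constant}
Under Assumption \textnormal{(A)}, let $b$ and $\sigma$ be constant. Let $D$ be a connected component of $\Cc_t$ such that $\overline D+z\neq\overline D$ for every $z\neq0$. Then \textnormal{i)}, \textnormal{ii)} and \textnormal{iii)} of Theorem \ref{T:Variance} hold.
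\end{Corollary}

\begin{proof}
Suppose that $\tau$ is optimal for two distinct points $x$ and $y=x+z$ of $D$. The sets $D+z$ and $D-z$ cannot both lie in $\overline D$. After exchanging $x$ and $y$ if necessary, there is $a\in D$ with $a+z\notin\overline D$. Choose a connected open set $O$ containing $x$ and $a$, and a ball $B$ centered at $y$, both with compact closure in $D$. Take $t'>t$ with $[t,t']\times(\overline O\cup\overline B)\subset\Cc$, and put $t''=(t+t')/2$.

Here $X^{t,y}=X^{t,x}+z$. By (P4) and the Markov property, with positive probability $X^{t,x}$ stays in $O$ during $[t,t']$, while $X^{t,y}_{t''}\notin\overline D$ and $X^{t,y}_{t'}\in B$. On this event $\tau\geq\hat\tau^{t,x}>t'$. On the other hand $\hat\tau^{t,y}<t''$, because $X^{t,y}$ has crossed $\partial D$, which does not meet $\Cc_s$ for $s\geq t$. Hence $\rho_K(t,y,\tau)>0$ for $K=[t,t']\times\overline B$. This contradicts Theorem \ref{T:Growth}.
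\end{proof}

\begin{Remark}[Sharpness of the exponent]\label{R:Exponent}
The exponent $2$ in Theorem \ref{T:Growth} is attained in every problem that satisfies \textnormal{(A)}, \textnormal{(B)} and \textnormal{i)} for some component $D$. Indeed, let $x_1$ be as in \textsc{Step} \textnormal{1} above and let $y\to x_1$. Proposition \ref{P:Separation} with $\tau=\hat\tau^{t,y}$ gives $\rho_K(t,x_1,\hat\tau^{t,y})\geq c|y-x_1|$, whereas $\ell(t,x_1,\hat\tau^{t,y})\leq C|y-x_1|^2$ by \eqref{Upper}.
\end{Remark}

\section{Rates in the approximation result for stopping times}\label{S:Approx}

Fix $t\in(0,T)$, and let $\Tc^N_{t,T}$ be the set of stopping times of the form \eqref{Pasting} with $\Gc=\Fc_t$. By \cite[Theorem 3.1]{CP}, the $L^1$-distance from any element of $\Tc_{t,T}$ to $\Tc^N_{t,T}$ tends to $0$. We study the speed of this convergence for optimal stopping times, starting with dimension one.

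\begin{Proposition}\label{P:Dim1}
Under Assumption \textnormal{(A)}, let $d=1$ and let $\xi$ be $\Fc_t$-measurable and square-integrable. Then
\[
\inf_{\tau\in\Tc^N_{t,T}}\E|\tau-\hat\tau^{t,\xi}|\ \leq\ \frac CN,
\]
with $C$ independent of $f$ and $g$. The infimum is at least $c/N$ if $\xi$ has a continuous positive density and $x\mapsto\E[\hat\tau^{t,x}]$ is not locally constant on $\Cc_t$.
\end{Proposition}

\begin{proof}
Let $\zeta$ be the time that the diffusion takes to go from $y$ to $z$. We claim that $\E[\zeta\wedge T]\leq C|y-z|$. It is enough to treat $z<y<z+1$, the other cases being symmetric or trivial. For a large constant $A$, the function $w(y)=1-e^{-A(y-z)}$ satisfies $\Lc w\leq-c$ on $[z,z+1]$. By It\^o's formula, the mean exit time from this interval and the probability of leaving it at $z+1$ are both at most $Cw(y)\leq C|y-z|$. This proves the claim.

Since $v$ is nonincreasing in time, the point $z=X^{t,x}_{\hat\tau^{t,x}}$ satisfies $v(s,z)=g(z)$ for all $s\in[\hat\tau^{t,x},T]$. So $\hat\tau^{t,y}$ is no later than the first visit of $X^{t,y}$ to $z$ after $\hat\tau^{t,x}$. The strong Markov property and \eqref{Flow} give
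\[
\E[(\hat\tau^{t,y}-\hat\tau^{t,x})^+]\ \leq\ C\,\E\big|X^{t,y}_{\hat\tau^{t,x}}-X^{t,x}_{\hat\tau^{t,x}}\big|\ \leq\ C|x-y|,
\]
and by symmetry $\E|\hat\tau^{t,y}-\hat\tau^{t,x}|\leq C|x-y|$. By Pierce's lemma \cite[Section 6]{GL}, there is a function $\xi_N$ of $\xi$ with at most $N$ values and $\E|\xi-\xi_N|\leq C/N$. Then $\tau=\hat\tau^{t,\xi_N}$ gives the upper bound.

For the lower bound, $u(x)=\E[\hat\tau^{t,x}]$ is $C^1$ on $\Cc_t$ by (P2), and $u'\neq0$ somewhere. The law of $u(\xi)$ therefore dominates a positive multiple of Lebesgue measure on some interval. Conditioning on $\Fc_t$, we get $\E|\tau-\hat\tau^{t,\xi}|\geq\E[\min_i|u(\xi)-\E\tau_i|]\geq c/N$.
\end{proof}

\noindent In higher dimension a Brownian path has zero volume, and a fine cloud of obstacles acts almost independently on two of its translates. The next proposition makes this precise. Let $m=d\geq2$ and $Y_s:=W_s-W_t$. For a compact interval $I\subset[t,T]$, let $\Sigma_r(I)$ be the open $r$-neighborhood of $Y(I)$, and write $|\cdot|$ for Lebesgue measure. We use the law of large numbers for the Wiener sausage \cite[Chapter VI]{LeGall}:
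\begin{equation}\label{Sausage}
|\Sigma_r(I)|/\kappa(r)\ \longrightarrow\ |I|\qquad\text{in }L^2,\text{ as }r\to0.
\end{equation}
Here $\kappa(r)=\pi/\log(1/r)$ if $d=2$, and $\kappa(r)=c_dr^{d-2}$, with a suitable $c_d>0$, if $d\geq3$.

\begin{Proposition}\label{P:Ice}
Let $I\subset[t,T]$ be a compact interval of positive length, let $H\in\Fc^t_T$ have positive probability, and let $\nu$ be a probability measure on $\R^d$ with bounded density. Put $p=\P(H)e^{-(T-t)}(1-e^{-|I|})$. For every $\eta>0$ there is an open set $O\subset\R^d$ for which the events
\[
A_x:=H\cap\{x+Y_s\notin O\text{ for all }s\in[t,T]\},\qquad A'_x:=H\cap\{x+Y_s\in O\text{ for some }s\in I\}
\]
satisfy $(\nu\otimes\nu)\{(x,y)\,|\,\P(A_x\cap A'_y)<p/2\}\leq\eta^2$.
\end{Proposition}

\begin{proof}
Let $O$ be the open $r$-neighborhood of a Poisson point process $\Pi$ with intensity $1/\kappa(r)$. Let $x,y$ have law $\nu$, with $\Pi,x,y,Y$ independent, and let $P_r$ be the conditional probability of $A_x\cap A'_y$ given $(\Pi,x,y)$. It is enough to show that $P_r\to p$ in $L^2$ as $r\to0$. Fubini's theorem then provides a suitable $r$ and a suitable realization of $\Pi$.

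Take a copy $(\bar Y,\bar H,\bar\Sigma_r)$ of $(Y,H,\Sigma_r)$ that is independent of everything else, and set
\[
E_1=x+\Sigma_r([t,T]),\quad E_2=y+\Sigma_r(I),\quad E_3=x+\bar\Sigma_r([t,T]),\quad E_4=y+\bar\Sigma_r(I).
\]
We claim that $\E|E_i\cap E_j|=o(\kappa(r))$ for $i\neq j$. If a random vector $\zeta$ has density at most $C$, then for deterministic Borel sets $E,E'$
\begin{equation}\label{Overlap}
\E|E\cap(\zeta+E')|\ \leq\ C|E|\,|E'|.
\end{equation}
When $i$ and $j$ have different parity, we apply this with $\zeta=y-x$. By \eqref{Sausage} we get the bound $O(\kappa(r)^2)$. For the two other pairs it suffices to estimate $\Sigma_r([t,T])\cap\bar\Sigma_r([t,T])$. Split the first sausage at a time $t+h<T$. Its later part is the translate by $Y_{t+h}$ of a sausage independent of $Y_{t+h}$. Thus \eqref{Overlap} gives
\[
\E|\Sigma_r([t,T])\cap\bar\Sigma_r([t,T])|\ \leq\ \E|\Sigma_r([t,t+h])|+C_h\kappa(r)^2\ =\ (h+o(1))\kappa(r).
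\]
As $h>0$ is arbitrary, the claim follows.

Given the four sets, the probability that $\Pi$ avoids $E_1$ and $E_3$ and meets both $E_2$ and $E_4$ equals
\[
\sum_{\Lambda\subset\{2,4\}}(-1)^{\#\Lambda}\exp\Big(-\Big|E_1\cup E_3\cup\bigcup_{i\in\Lambda}E_i\Big|\Big/\kappa(r)\Big).
\]
By the claim and \eqref{Sausage}, this tends in probability to $e^{-2(T-t)}(1-e^{-|I|})^2$. Multiplying by $\one_H\one_{\bar H}$ and taking expectations, we find $\E[P_r^2]\to p^2$. The same computation with $E_1,E_2$ alone gives $\E[P_r]\to p$.
\end{proof}

\noindent We now realize infinitely many such clouds with one reward. Below, $C_b^\infty$ is the space of smooth functions that are bounded together with each of their derivatives.

\begin{Theorem}\label{T:NoRate}
Let $m=d\geq2$, $b=0$, $\sigma=I$, $g=0$ and $t\in(0,T)$. For every positive sequence $a_N\to0$ there are $f\in C_b^\infty(\R^d)$, $\delta>0$ and $N_1$ with the following property. Every optimal stopping time $\tau^*$ for the problem started at $(0,0)$ belongs to $\Tc_{t,T}$, and
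\[
\inf_{\tau\in\Tc^N_{t,T}}\P\big(|\tau-\tau^*|\geq\delta\big)\ \geq\ a_N,\qquad\text{for all }N\geq N_1.
\]
\end{Theorem}

\begin{proof}
The reward is built in the first three steps and analyzed in the last two. Note that $X^{0,0}=W$.

\step{1} \emph{A reward far from the origin.} Let $0\leq\chi\leq1$ be smooth, with $\chi(y)=0$ for $|y|\leq2$ and $\chi(y)=1$ for $|y|\geq3$. Let $\chi_1\geq\frac12|\Delta\chi|$ be smooth, compactly supported, and zero on the unit ball. The number
\[
\alpha:=\inf_{x\in\R^d}\E\int_t^T\chi(x+Y_s)\,ds
\]
is positive. Fix $0<\delta<(T-t)/3$ with $3\delta\|\chi_1\|_\infty\leq\alpha/(3T)$, and put $s_0=T-3\delta$ and $s_1=T-2\delta$.

\step{2} \emph{The obstacles.} Choose open balls $B_j$ of radii $R_j$, $j\geq1$, such that the concentric balls $3B_j$ are disjoint and contained in the unit ball. Let $\nu_j$ be the law of $W_t$ conditioned on $\{W_t\in B_j\}$, and set
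\[
H_j=\Big\{\sup_{t\leq s\leq T}|Y_s|<R_j\Big\},\qquad p_j=\P(H_j)e^{-(T-t)}(1-e^{-\delta}),\qquad c_j=\frac{p_j}{16}\,\P(W_t\in B_j).
\]
Take integers $N_1<N_2<\cdots$ such that $a_N\leq c_j$ for $N\geq N_j$. Apply Proposition \ref{P:Ice} to $[s_0,s_1]$, $H_j$, $\nu_j$ and $\eta=1/(2N_{j+1})$. This gives an open set $O_j$ and events $A_{j,x}$, $A'_{j,x}$. For $x\in B_j$ these events do not change when $O_j$ is intersected with $2B_j$, so we assume $O_j\subset2B_j$.

\step{3} \emph{Definition of $f$.} Let $\psi_j\geq0$ be smooth with $\{\psi_j>0\}=O_j$. Let $w_j\geq0$ be smooth and compactly supported in $3B_j$, with $-\frac12\Delta w_j=1$ on $2B_j$. Put $L_j=\int_{s_0}^{s_1}\psi_j(W_s)ds$. Choose first $\gamma_j>0$ and then $M_j>0$ such that
\begin{equation}\label{ChoiceM}
\P(0<L_j\leq\gamma_j)+\frac{\|w_j\|_\infty}{\gamma_jM_j}\ \leq\ c_j.
\end{equation}
Finally define
\[
f:=\chi-3\delta\chi_1-\sum_j\eps_j\Big(\frac12\Delta w_j+M_j\psi_j\Big),\qquad w(s,y):=(T-s)\chi(y)+\sum_j\eps_jw_j(y).
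\]
The numbers $\eps_j>0$ are taken so small that both series converge uniformly with all their derivatives, and that the first one is at most $\alpha/(3T)$ in absolute value. Then $f\in C_b^\infty$, $w\geq0$, and
\begin{equation}\label{Super}
\Big(\partial_s+\frac12\Delta\Big)w+f\ \leq\ -\sum_j\eps_jM_j\psi_j\qquad\text{on }[s_0,T]\times\R^d.
\end{equation}

\step{4} \emph{Behavior of an optimal time $\tau^*$.} For all $x$ we have $J(t,x,T)\geq\alpha/3$. So $v>0$ on $[0,t]\times\R^d$, and $\tau^*\geq\hat\tau^{0,0}>t$. Fix $j$, and consider the disjoint events
\[
\mathbf A:=\{W_t\in B_j\}\cap A_{j,W_t},\qquad\mathbf A':=\{W_t\in B_j\}\cap A'_{j,W_t}.
\]
We claim that
\begin{equation}\label{Behavior}
\tau^*=T\ \text{ a.s. on }\mathbf A,\qquad\qquad\P(\mathbf A'\cap\{\tau^*>s_1\})\leq c_j.
\end{equation}
On $\mathbf A$ the path stays in $2B_j\setminus O_j$ during $[t,T]$, and there $f=\eps_j>0$. If $f(y)>0$ and $s<T$, then $v(s,y)>0$, as one sees by stopping at the exit from a small ball. Hence $\hat\tau^{0,0}=T$ on $\mathbf A$, which proves the first assertion.

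For the second, let $E=\{\tau^*>s_0,\ W_{s_0}\in2B_j\}\in\Fc_{s_0}$. Replacing $\tau^*$ by $s_0$ on $E$ cannot increase the gain, so $\E[\one_E\int_{s_0}^{\tau^*}f(W_s)ds]\geq0$. It\^o's formula, \eqref{Super} and $w\geq0$ then give
\[
\eps_jM_j\,\E\bigg[\one_E\int_{s_0}^{\tau^*}\psi_j(W_s)ds\bigg]\ \leq\ \E[\one_E\,w(s_0,W_{s_0})]\ \leq\ \eps_j\|w_j\|_\infty.
\]
The factor $\eps_j$ cancels, which is why $f$ could be made smooth at no cost. The event $\mathbf A'\cap\{\tau^*>s_1\}$ is contained in $E$, and on it $\int_{s_0}^{\tau^*}\psi_j(W_s)ds\geq L_j>0$. Markov's inequality and \eqref{ChoiceM} complete the proof of \eqref{Behavior}.

\step{5} \emph{Conclusion.} Let $N_j\leq N<N_{j+1}$ and $\tau=\sum_{i=1}^N\tau_i\one_{G_i}\in\Tc^N_{t,T}$. For $x\in B_j$ put
\[
e_i(x):=\P\big(A_{j,x}\cap\{\tau_i\leq T-\delta\}\big)+\P\big(A'_{j,x}\cap\{\tau_i>T-\delta\}\big).
\]
Then $e_i(x)+e_i(y)\geq\P(A_{j,x}\cap A'_{j,y})$. Any two points $x,y$ of $\{e_i<p_j/4\}$ thus satisfy $\P(A_{j,x}\cap A'_{j,y})<p_j/2$. By the choice of $O_j$, this set has $\nu_j$-measure at most $1/(2N_{j+1})$. Consequently $\min_ie_i\geq p_j/4$ on a set of $\nu_j$-measure at least $1/2$. Using \eqref{Behavior}, and then the independence of $\Fc_t$ and $\Fc^t_T$, we obtain
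\begin{align*}
\P(|\tau-\tau^*|\geq\delta)\ &\geq\ \P(\mathbf A\cap\{\tau\leq T-\delta\})+\P(\mathbf A'\cap\{\tau>T-\delta\})-c_j\\
&=\ \sum_{i=1}^N\E\big[\one_{G_i}\one_{\{W_t\in B_j\}}\,e_i(W_t)\big]-c_j\\
&\geq\ \frac{p_j}8\,\P(W_t\in B_j)-c_j\ =\ c_j\ \geq\ a_N.\qedhere
\end{align*}
\end{proof}

\begin{Remark}[The set $K$ in Theorem \ref{T:Growth}]\label{R:Cutoff}
In this example the value is still approximated at a polynomial rate. Let $\xi_N$ be a function of $W_t$ with at most $N$ values and $\E|W_t-\xi_N|\leq CN^{-1/d}$ \textnormal{\cite[Section 6]{GL}}. Since $f$ is Lipschitz and $\hat\tau^{0,0}=\hat\tau^{t,W_t}$, the time $\tau_N=\hat\tau^{t,\xi_N}\in\Tc^N_{t,T}$ satisfies $\ell(0,0,\tau_N)\leq CN^{-1/d}$. Yet, for $N\geq N_1$, its $L^1$-distance from every optimal time is at least $\delta a_N$. Given a nondecreasing function $\omega\geq0$ with $\omega(0+)=0$, choose $a_N=\omega(N^{-1/(2d)})^{1/2}+1/N$. Then no bound
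\[
\inf_{\tau^*\text{ optimal}}\E|\tau-\tau^*|\ \leq\ C\,\omega\big(\ell(0,0,\tau)\big)
\]
can hold for all $\tau$. By time-homogeneity the choice of $0$ as initial time plays no role. So, for $d\geq2$, Theorem \ref{T:Growth} has no analogue without $\one_K$, whatever modulus replaces the square root.
\end{Remark}

\end{document}
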